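# Shallow Decision Trees for Noisy Interleaved MDPs of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tools that synthesize decision trees for Markov decision processes (MDPs) handle large models only if a shallow tree with good value exists. We prove that such a tree always exists for a class of symbolic MDPs. In this class, the controller idles or executes one command per step. A command involves at most $\Delta$ variables and earns a reward in $[0,1]$. After each step, all variables are perturbed independently, and each takes each of its values with probability at least $q$. For fixed $\Delta$ and $q>0$, there is an $\varepsilon$-optimal tree of depth $\mathrm{poly}(1/\varepsilon)$, both for normalized discounted reward and for long-run average reward. The bound is independent of the number of variables, the number of commands and the discount factor. A deterministic refinement loop finds the tree without building the full state space, in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the program size. For average reward, we show that polynomial depth and exponential tree size are necessary, already for $\Delta=4$ and $q=1/4$. If the state also has a noise-free mode, the depth is polynomial in $1/\varepsilon$, the number of modes and the effective horizon.

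## 1 Introduction

A Markov decision process (MDP) is usually given as a program: a list of variables, together with guarded commands that update them at random. The program may be short, but a tabular policy has an entry for each of exponentially many states. Decision trees (DTs) are a popular replacement for such tables. Andriushchenko, Češka, Junges and Macák [1] synthesize DTs for MDPs with about a million states, on the condition that a small tree with the desired value exists. They explain the existence of such trees by three features of a model: few states are visited, many states offer no choice, or random choices are good enough. *This paper gives a condition on the program text that guarantees a shallow near-optimal tree, even if none of these features is present.*

*Illustrative example.* Consider a workshop with $n$ machines. In every step, each machine independently switches between working and broken, with probabilities between 1% and 99% that may depend on the machine and its status. The controller executes one command per step. A job needs three particular machines, pays a reward and may break them. A repair needs two particular machines and may fix a third. There can be any number of jobs and repairs, with arbitrary rewards and success probabilities. All $2^n$ states are reachable under every policy, and a good policy may have to plan chains of repairs. Nevertheless, we show that $\mathrm{poly}(1/\varepsilon)$ machines and commands suffice to come within $\varepsilon$ of the optimal reward per step.

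The noise is essential. Without it, consider a token on a ring of $n$ Boolean flags. Command $i$ earns 1 and advances the token if the token is at position $i$, and does nothing otherwise. The optimal average reward is 1. A DT of depth at most $n/2$ sends half of the positions to the same leaf and earns $O(1/n)$, even if that leaf chooses a uniformly random command.

*Problem setup.* We study programs that are *interleaved*, meaning that each step executes one command on at most $\Delta$ variables, and *noisy*, meaning that each variable then moves by its own stochastic matrix with entries at least $q$. A variable may occur in any number of commands. We assume nothing about the graph formed by the commands or about the shape of the value function.

*State-of-the-art: Synthesis.* Existing tools either compress a given policy [2,4] or optimize over trees of a given depth [1,3,5]. They work on the explicit state space. The recent tool dtControl2+$\varepsilon$ [4] guarantees $\varepsilon$-optimality and often returns very small trees. None of these methods bounds in advance the depth that a given precision requires.

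*State-of-the-art: Symbolic MDPs.* For general succinct MDPs, optimal policies have no polynomial-size circuits under standard complexity assumptions [6], and approximating them is EXP-hard [7]. Sparse sampling [8] avoids the state space, but its cost is exponential in the horizon and it does not return an explicit policy.

*Our approach: Refining the set of commands.* We solve the MDP for a small set of commands and use its value function to decide which commands to add. The analysis has three steps.

1. No policy changes the probability of any valuation by more than a constant factor. Thus, errors can be measured under product distributions that are known in advance.
2. The variables have bounded total influence on the value function. Since noise acts after every command, hypercontractivity shows that only writes to a few *heavy* variables matter in typical states.
3. Commands with similar rewards and similar effects on the heavy variables can replace each other. A sunflower argument keeps a few of each kind.

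*Contributions.* For fixed $\Delta$ and $q$, and with an idle command available, we prove the following.

- Every noisy interleaved program has an $\varepsilon$-optimal DT of depth $\mathrm{poly}(1/\varepsilon)$, for normalized discounted reward with any discount factor and for average reward. It is computable in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the program size (Theorem 1). Any positive $q$ suffices.
- With $m$ noise-free modes and discount $\gamma<1$, the depth is $\mathrm{poly}(m/(\varepsilon(1-\gamma)))$ (Theorem 2). This yields trees that compete with the optimal step-bounded probability of reaching a set of modes.
- For average reward, some programs with $\Delta=4$ and $q=1/4$ need $2^{\varepsilon^{-1/120}}$ leaves (Theorem 3). Hence the dependence on $\varepsilon$ in Theorem 1 is optimal up to the degree of the polynomial.

The results are theoretical. The constants and degrees grow quickly with $\Delta$ and $1/q$, and we report no experiments.

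## 2 Background and Problem Statement

We use standard facts about finite MDPs [9]. Logarithms are binary. Throughout, an integer $\Delta\ge1$ and a rational $q\in(0,1/2]$ are fixed, and the notations $O(\cdot)$ and $\mathrm{poly}(\cdot)$ hide any dependence on them.

### 2.1 Noisy Programs and Decision Trees

**Definition 1 (Program).** A *$(\Delta,q)$-program* $\mathcal P$ consists of the following.

- A set $\mathcal V$ of $n$ integer variables. Each $v\in\mathcal V$ has a finite domain $D_v$ and a stochastic matrix $N_v$ on $D_v$ with all entries at least $q$.
- A set $\{1,\dots,m\}$ of *modes*. A *state* is a pair $s=(\ell,x)$ of a mode and a valuation of $\mathcal V$. The initial state is $s_0=(\ell_0,x_0)$.
- A finite set $Act$ of *commands*. Each command $\alpha$ has a *scope* $\mathrm{sc}(\alpha)\subseteq\mathcal V$ of size at most $\Delta$. For each mode and each valuation of the scope, a table states whether $\alpha$ is available. If so, it gives a reward in $[0,1]$ and a distribution over new modes and new valuations of the scope. At most $\Delta$ modes occur in this distribution.
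- A distinguished command $\mathsf{idle}\in Act$ that has empty scope and is available in every mode.

Note that $|D_v|\le1/q$. The main case is $m=1$, where all of the state is noisy and $\mathsf{idle}$ changes nothing. For $m>1$, the command $\mathsf{idle}$ may change the mode. All numbers are rational, and $|\mathcal P|$ is the length of the input, including the discount factor.

*Semantics.* In state $s=(\ell,x)$, the controller picks a command $\alpha$ from the set $Act(s)$ of available commands and earns $r(s,\alpha)$. The command produces an *outcome* $(\ell',z)$, where $z$ agrees with $x$ outside $\mathrm{sc}(\alpha)$. The next state is $(\ell',x')$ with probability
$$N(z,x')=\prod_{v}N_v(z_v,x'_v).$$
For a function $g$ on valuations, we write $Ng(z)=\sum_x N(z,x)g(x)$. A product distribution is *$q$-positive* if each marginal gives each value probability at least $q$. Let $\mu_t=N^t(x_0,\cdot)$ be the distribution of the valuation after $t$ idle steps. It is a product distribution, and it is $q$-positive for $t\ge1$.

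*Specifications.* For $\gamma\in(0,1)$ and a policy $\sigma$, let $V^\sigma(s)=\mathbb E^\sigma_s\sum_{t\ge0}\gamma^tr_t$. The *value* of $\sigma$ is the normalized reward $(1-\gamma)V^\sigma(s_0)$. For $\gamma=1$, the value is the average reward $\liminf_T\frac1T\,\mathbb E^\sigma_{s_0}\sum_{t<T}r_t$. A policy is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the supremum over all policies, including randomized and history-dependent ones.

*Trees.* As in [1], a DT is a binary tree whose inner nodes compare one variable, or the mode, with a constant. Each leaf holds a command or the *random action*, which picks an available command uniformly. The random action also replaces an unavailable command. Our upper bounds never use it, and our lower bound allows it.

*Subprograms.* For $A\subseteq Act$ with $\mathsf{idle}\in A$, let $M_A$ be the MDP that offers only the commands in $A$. For $\gamma<1$, let $V_A$ be its optimal, unnormalized value function. Let $\mathrm{sc}(A)$ be the union of the scopes in $A$. The other variables affect neither the rewards nor the evolution of the mode and $\mathrm{sc}(A)$. Thus $M_A$ can be solved on at most $mq^{-\Delta|A|}$ states, and it has an optimal DT of depth at most
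$$\lceil\log m\rceil+\Delta|A|\lceil\log(1/q)\rceil.\tag{1}$$

### 2.2 Problem Statement

> **Size-independent synthesis problem:** Given $\mathcal P$, $\gamma$ and $\varepsilon\in(0,1/2]$, find an $\varepsilon$-optimal DT whose depth is bounded independently of $|\mathcal V|$ and $|Act|$.

By (1), it suffices to find a small set $A$ of commands that nearly preserves the optimal value.

## 3 The Effect of Local Commands

We use two consequences of the noise assumption. First, if valuations $z$ and $y$ differ in at most $j$ variables, then
$$N(z,x)\le q^{-j}N(y,x)\quad\text{for all }x.\tag{2}$$
Second, for all $a,b\in D_v$ there is a distribution $R_v^{a,b}$ with
$$N_v(a,\cdot)=q\,N_v(b,\cdot)+(1-q)\,R_v^{a,b}.\tag{3}$$
Indeed, $N_v(a,\cdot)\ge q\ge qN_v(b,\cdot)$ entrywise. Define the positive constants
$$c=\prod_{i\ge1}\bigl(1-(1-q)^i\bigr)^\Delta,\qquad C=\lceil e^{\Delta/q^2}\rceil.$$

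### 3.1 State Distributions

**Lemma 1.** *(Proof in App. A.1.) Under every policy, the valuation $X_t$ at time $t$ satisfies*
$$c\,\mu_t(x)\le\Pr[X_t=x]\le C\,\mu_t(x)\quad\text{for all }t\text{ and }x.$$

Intuitively, a command creates at most $\Delta$ differences from an idle run. By (3), the noise removes each difference at rate $q$, independently of that run.

### 3.2 Heavy Variables

Fix $\gamma<1$ and a set $A\ni\mathsf{idle}$, and write $V=V_A$. Put
$$L=\lceil2/c\rceil\ \text{ if }m=1,\qquad L=\lceil1/(1-\gamma)\rceil\ \text{ if }m>1.$$

**Definition 2 (Influence).** The *influence* of $v$ at a valuation $x$ is
$$g_v(x)=\frac1L\max_\ell\max_{a,b\in D_v}\bigl|V(\ell,x[v{\leftarrow}a])-V(\ell,x[v{\leftarrow}b])\bigr|.$$

**Lemma 2.** *(Proof in App. A.2.) We have $g_v\le1$ for all $v$. Every $q$-positive product distribution $\nu$ satisfies $\sum_v\mathbb E_\nu g_v\le m\Delta/q^2$.*

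**Definition 3 (Heavy variables).** Let $t_0$ be the least integer with $(1-q)^{t_0}\le q/(2\Delta|A|)$. For $\tau\in(0,1)$, a variable $v$ is *heavy* if $\mathbb E_{\mu_t}g_v>\tau$ for some $1\le t\le t_0$. Otherwise it is *light*. Let $J$ be the set of heavy variables, and let $\xi(x)=\max_{v\notin J}Ng_v(x)$, where the empty maximum is 0.

Each light variable is rarely influential, but there may be so many that one of them is influential in every state. The next lemma shows that a controller cannot predict, one noise step ahead, which one it will be.

**Lemma 3.** *(Proof in App. A.3.) We have $|J|=O(m\log(2|A|)/\tau)$. There is $\kappa>0$, depending only on $q$, such that for all $t\ge0$,*
$$\mathbb E_{\mu_t}\xi\le\bigl((2\tau)^\kappa\,m\Delta/q^2\bigr)^{1/2}.$$

## 4 Solving the Synthesis Problem

### 4.1 Selecting Commands

We evaluate all commands, including those outside $A$, against $V=V_A$. Define
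$$U(\ell,z)=\sum_xN(z,x)V(\ell,x),\qquad Q(s,\alpha)=r(s,\alpha)+\gamma\,\mathbb E\,U(\ell',z),$$
where $(\ell',z)$ is the outcome of $\alpha$ in $s$. We seek a small set of commands that nearly attains $\max_\alpha Q(s,\alpha)$ in most states.

**Definition 4 (Moves and types).** A *cube* is a conjunction of equations $v=a$ on distinct variables. A *move* is a triple $(\alpha,\ell,b)$ such that $b$ is a valuation of $\mathrm{sc}(\alpha)$ and $\alpha$ is available for $(\ell,b)$. Its *guard* is $b$, read as a cube. For a precision $\theta>0$, its *type* consists of:

1. the mode $\ell$ and the set $\mathrm{sc}(\alpha)\cap J$;
2. the reward, rounded down to a multiple of $\theta$;
3. the joint distribution of the new mode and the new values of $\mathrm{sc}(\alpha)\cap J$, with each probability rounded down to a multiple of $\theta$.

Moves of the same type are nearly interchangeable whenever their guards hold. It remains to keep enough guards of each type. The following lemma is a version of DNF sparsification by sunflowers [10,11].

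**Lemma 4.** *(Proof in App. A.4.) Let $\mathcal C$ be a family of cubes on at most $\Delta$ variables each, and let $\beta\in(0,1/2]$. In time polynomial in the size of $\mathcal C$ and in $\log(1/\beta)$, one can find a subfamily $\mathcal C'$ of $O(\log^{\Delta+1}(1/\beta))$ cubes with the following property. Under every $q$-positive product distribution, the probability that some cube of $\mathcal C$ holds but no cube of $\mathcal C'$ holds is at most $\beta$.*

The procedure $\textsf{refine}(A,\eta)$ computes $J$ and applies Lemma 4 to the guards of each type. For each retained guard, it adds to $A$ the command of one move with that guard and type. It also adds a command maximizing $Q(s_0,\cdot)$. The parameters $\tau,\theta,\beta$ are chosen from $\eta$ in App. A.5.

**Proposition 1.** *(Proof in App. A.5.) Let $\eta\in(0,1/2]$ and $A'=\textsf{refine}(A,\eta)$. Then*
$$|A'|\le|A|+\mathrm{poly}\bigl(mL\log(2|A|)/\eta\bigr).$$
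*The loss*
$$e(s)=\max_{\alpha\in Act(s)}Q(s,\alpha)-\max_{\alpha\in A'\cap Act(s)}Q(s,\alpha)$$
*satisfies $e(s_0)=0$ and $\mathbb E_{x\sim\mu_t}\max_\ell e(\ell,x)\le\eta$ for all $t\ge1$. The procedure takes time $2^{O(|A|)}\,\mathrm{poly}(|\mathcal P|,L/\eta)$.*

### 4.2 The Refinement Loop

> **Algorithm 1:** DT construction by command refinement
>
> **Input:** program $\mathcal P$, discount $\gamma<1$, precision $\varepsilon$, number of rounds $R$
>
> 1. $A_0\gets\{\mathsf{idle}\}$ and $\eta\gets\varepsilon/(2C)$
> 2. **for** $i=0,\dots,R-1$: solve $M_{A_i}$ and set $A_{i+1}\gets\textsf{refine}(A_i,\eta)$
> 3. **return** an optimal DT for $M_{A_R}$, as in (1)

**Theorem 1.** *(Proof in App. A.6.) Let $\mathcal P$ be a $(\Delta,q)$-program with one mode, let $\gamma\in(0,1]$ and let $\varepsilon\in(0,1/2]$. There is an $\varepsilon$-optimal DT whose depth, number of distinct variables and number of distinct commands are all $\mathrm{poly}(1/\varepsilon)$. The polynomial depends only on $\Delta$ and $q$. The tree can be computed deterministically in time $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(|\mathcal P|)$.*

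The proof uses both sides of Lemma 1. The upper bound shows that a large optimality gap causes a large Bellman residual under the distributions $\mu_t$. The lower bound shows that the improved policy collects a constant fraction of this residual. Hence $O(\log(1/\varepsilon))$ rounds suffice, whatever the discount factor.

**Noise-free modes.** Modes can represent a clock, a finite protocol or absorbing goal states. Since Lemma 1 says nothing about the distribution of the mode, we analyze the same loop as value iteration.

**Theorem 2.** *(Proof in App. A.6.) Let $\mathcal P$ be a $(\Delta,q)$-program with $m$ modes, let $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2]$, and put $W=m/(\varepsilon(1-\gamma))$. An $\varepsilon$-optimal DT of depth $\mathrm{poly}(W)$ can be computed deterministically in time $2^{\mathrm{poly}(W)}\,\mathrm{poly}(|\mathcal P|)$.*

**Corollary 1 (Reachability).** *(Proof in App. A.7.) Given a $(\Delta,q)$-program with $m$ modes, a set of goal modes and $H\ge1$, let $p_H$ be the maximal probability of reaching the goal within $H$ steps. Some DT of depth $\mathrm{poly}(mH/\varepsilon)$ eventually reaches the goal with probability at least $p_H-\varepsilon$.*

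**Additive rewards.** Many models also pay a reward for every working component. The reward per step can then be of order $n$, but we still obtain absolute error $\varepsilon$.

**Corollary 2.** *(Proof in App. A.7.) Theorem 1 remains true if each step earns an additional state reward $\sum_jf_j(x)$, where each $f_j$ takes values in $[0,1]$ and depends on at most $\Delta$ variables, and each variable occurs in at most $\Delta$ terms.*

## 5 A Lower Bound

Lemma 4 needs only polylogarithmically many guards, so one might hope for polylogarithmic depth. This is impossible.

**Theorem 3.** *(Proof in App. A.8.) For every sufficiently small $\varepsilon>0$, there is a $(4,1/4)$-program with one mode and two-valued variables such that every DT that is $\varepsilon$-optimal for average reward has at least $2^{\varepsilon^{-1/120}}$ leaves. In particular, its depth is at least $\varepsilon^{-1/120}$.*

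The difficulty is that a command can check only four variables. We use a quadratic scoring rule [12] to make the controller report an address of $h$ bits truthfully, although no command verifies the report. The address selects one of $2^h$ data bits, which the controller is paid to predict one step ahead. The best prediction is a weighted majority of exponentially many bits, while the reward at stake is only exponentially small in $h$.

## 6 Related Work

Tools for DT synthesis and the hardness of general symbolic MDPs are covered in the introduction.

*Compact policies for factored MDPs.* Koller and Parr [13] derive decision lists from approximate value functions with a prescribed factored form. Boutilier et al. [14] obtain optimal decision lists when action availability is drawn afresh in each step. In both cases the lists grow with the number of actions. For networked systems, decay of correlations permits local approximations of value functions, also for average reward [15,16]. That setting has one agent per node and requires weak interactions. Here, one controller chooses among arbitrarily many commands, which may couple the variables along any graph. As in restless bandits [17], the components keep evolving while they are not controlled.

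*Techniques.* Separating heavy and light variables by hypercontractivity goes back to Kahn, Kalai and Linial [18] and to Friedgut [19]. Friedgut's theorem gives exponentially many relevant variables. Our bound is polynomial because commands are compared only after a noise step. Gopalan, Meka and Reingold [11] sparsify DNFs by sunflowers, and Lovett, Wu and Zhang [20] give sharp bounds for the uniform distribution. Controlling policy improvement through density ratios follows Kakade and Langford [21] and Munos [22]. The principle that noise limits sequential computation appears, for quantum circuits, in work of Aharonov and Ben-Or [23].

## 7 Conclusion

For interleaved programs with bounded scopes and independent noise of fixed strength on all variables, the worst-case depth of an $\varepsilon$-optimal DT is $(1/\varepsilon)^{\Theta(1)}$. The upper bound holds for all model sizes and horizons, and the tree can be computed from the program text. The result does not cover programs with many noise-free variables, such as typical communication protocols. We leave open the exact exponent, the best dependence on $\Delta$ and $q$, and the extension to noise that depends on neighbouring variables.

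## A Proofs

### A.1 Proof of Lemma 1

Let $Z_t$ be the valuation after the command at time $t$ and before the noise. We couple the controlled run with a Markov chain $(Y_t)$ that has kernel $N$ and starts at $x_0$.

At every time step, create $\Delta$ *marks*. Place one on each variable in the scope of the executed command, and leave any others unplaced. In every noise step, each live mark dies with probability $q$, including the marks just created. These coins are independent of each other and of $(Y_t)$. We maintain the invariant that the two runs differ only on variables that carry a live mark.

The noise step treats each variable $v$ as follows.

- If $v$ carries no live mark, then $Z_{t,v}=Y_{t,v}$. Set $X_{t+1,v}=Y_{t+1,v}$.
- Otherwise, consider the youngest live mark on $v$. If it dies in this step, set $X_{t+1,v}=Y_{t+1,v}$. If it survives, draw $X_{t+1,v}$ independently from $R_v^{a,b}$, where $a=Z_{t,v}$ and $b=Y_{t,v}$.

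This preserves the invariant. Given the joint history, the new coordinates are independent, and by (3) they have laws $N_v(Z_{t,v},\cdot)$. Thus the controlled run has the correct law.

Let $K_t$ be the number of live marks at time $t$, before new ones are created. It depends only on the coins, so it is independent of $(Y_t)$. It is a sum of independent Bernoulli variables, $\Delta$ of them with mean $(1-q)^i$ for each $1\le i\le t$. Therefore
$$\Pr[X_t=x]\ge\Pr[K_t=0]\,\Pr[Y_t=x]\ge c\,\mu_t(x).$$
The upper bound is trivial for $t=0$. Since $Z_t$ and $Y_t$ differ in at most $K_t+\Delta$ variables, (2) gives
$$\Pr[X_{t+1}=x]=\mathbb E\,N(Z_t,x)\le\mathbb E\bigl[q^{-K_t-\Delta}\bigr]\,\mu_{t+1}(x).$$
Finally, $\mathbb E[q^{-K_t-\Delta}]\le\prod_{i\ge0}(1+(1-q)^i/q)^\Delta\le e^{\Delta/q^2}$. ∎

### A.2 Proof of Lemma 2

Let $\sigma$ be a memoryless deterministic policy of $M_A$ that is optimal from every state.

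*The bound $g_v\le1$.* For $m>1$, this follows from $0\le V\le L$. Let $m=1$, and let $x,x'$ differ only in $v$. Use the coupling of App. A.1, with $X_0=x$ controlled by $\sigma$, with $Y_0=x'$, and with one initial mark on $v$. Let $T$ be the first time with $K_T=0$, so that $X_T=Y_T$.

The counts $K_t$ form an irreducible aperiodic Markov chain with $K_{t+1}\sim\mathrm{Bin}(K_t+\Delta,1-q)$. When it starts at 0, we have $\Pr[K_t=0]\to c$. Hence its mean return time to 0 is $1/c$. From 0 it moves to a positive value with probability at least $1/2$, and additional marks can only delay hitting 0. Thus, starting from one mark, $\mathbb ET\le2/c$.

Idling is available, so $V\ge\gamma NV$, and $\gamma^tV(Y_t)$ is a bounded supermartingale. Optional stopping, applied to both runs, gives
$$V(x)\le\mathbb ET+\mathbb E[\gamma^TV(X_T)]=\mathbb ET+\mathbb E[\gamma^TV(Y_T)]\le L+V(x').$$

*The total influence.* Let $h_v(s)$ be the maximum of $V(s)-V(s')$ over states $s'$ that agree with $s$ except possibly in $v$. Then $0\le h_v\le L$.

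Suppose $v\notin\mathrm{sc}(\sigma(s))$. The command $\sigma(s)$ is then available in $s'$ with the same reward and effect. Execute it in both states, with the same outcome on the mode and scope and the same noise outside $v$. By (3), the second run can copy the first run's new value of $v$ with probability $q$, independently of the first run. If $s^+$ denotes the successor of $s$, then $h_v(s)\le(1-q)\,\mathbb Eh_v(s^+)$. Hence, for every $v$,
$$h_v(s)\le L\cdot\mathbf 1[v\in\mathrm{sc}(\sigma(s))]+(1-q)\,\mathbb Eh_v(s^+).$$
Summing over $v$ and maximizing over $s$ yields $\sum_vh_v(s)\le L\Delta/q$ for all $s$.

Now fix a mode $\ell$ and all variables except $v$. Under $\nu$, the variable $v$ takes a value maximizing $V$ with probability at least $q$. In that case, $h_v$ equals the largest difference that changing $v$ can cause. Therefore
$$\mathbb E_\nu g_v\le\frac1{Lq}\sum_\ell\mathbb E_{x\sim\nu}h_v(\ell,x).$$
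Summing over $v$ proves the claim. ∎

### A.3 Proof of Lemma 3

We use the General Hypercontractivity Theorem [24, Ch. 10]. Let $\nu$ be a product of finite distributions in which every outcome has probability at least $q$. Let $T_\rho$ be the operator that keeps each coordinate with probability $\rho$ and otherwise resamples it from $\nu$. If $p>2$ and $0\le\rho\le(p-1)^{-1/2}q^{1/2-1/p}$, then
$$\|T_\rho g\|_{L^2(\nu)}\le\|g\|_{L^{p/(p-1)}(\nu)}.$$
The bound on $\rho$ tends to 1 as $p\to2$. Choose $p>2$ so that $\rho=1-q$ is admissible, and put $\kappa=1-2/p$.

Let $\mu=\mu_t$ and $\nu=\mu_{t+1}$. The matrices
$$N'_v(a,b)=\frac{N_v(a,b)-q\,\nu_v(b)}{1-q}$$
are stochastic. Their product kernel $N'$ satisfies $N=N'T_{1-q}$ and $\mu N'=\nu$. For $0\le g\le1$, Jensen's inequality and hypercontractivity give
$$\mathbb E_{\mu_t}(Ng)^2\le\mathbb E_\nu(T_{1-q}g)^2\le(\mathbb E_{\mu_{t+1}}g)^{1+\kappa}.\tag{4}$$

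By Lemma 2, each $t\le t_0$ contributes at most $m\Delta/(q^2\tau)$ heavy variables. Since $t_0=O(\log(2|A|))$, the bound on $|J|$ follows.

By (3), each $N_v$ contracts total variation distance by the factor $1-q$. For $t\ge t_0$, we thus have
$$\mu_{t,v}(a)\le\mu_{t_0,v}(a)+(1-q)^{t_0}\le\Bigl(1+\frac1{2\Delta|A|}\Bigr)\mu_{t_0,v}(a).$$
So the marginal of $\mu_t$ on $\mathrm{sc}(A)$ is at most twice that of $\mu_{t_0}$. Each $g_v$ depends only on $\mathrm{sc}(A)$. Hence every light $v$ has $\mathbb E_{\mu_t}g_v\le2\tau$ for all $t\ge1$. By (4) and Lemma 2,
$$(\mathbb E_{\mu_t}\xi)^2\le\sum_{v\notin J}\mathbb E_{\mu_t}(Ng_v)^2\le(2\tau)^\kappa\sum_v\mathbb E_{\mu_{t+1}}g_v\le(2\tau)^\kappa m\Delta/q^2.\qquad∎$$

### A.4 Proof of Lemma 4

Fix an integer $K\ge1$ and proceed recursively. If $\mathcal C$ is empty, return it. If it contains the empty cube, return that cube alone. Otherwise, greedily choose a maximal subfamily of cubes on pairwise disjoint sets of variables.

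- If this subfamily has at least $K$ members, return $K$ of them. They hold independently, so all of them fail with probability at most $(1-q^\Delta)^K$.
- Otherwise, every cube contains one of at most $K\Delta$ variables, and hence one of at most $K\Delta/q$ equations. For each such equation, delete it from the cubes that contain it, recurse on these cubes, and restore it in the result. Return the union.

The recursion has depth at most $\Delta$, so there are at most $(K\Delta/q)^\Delta$ terminal calls. Each returns at most $K$ cubes. Suppose that a valuation satisfies a cube of $\mathcal C$ but no returned cube. By induction, it violates all $K$ cubes chosen in some terminal call of the first kind. This has probability at most $(K\Delta/q)^\Delta(1-q^\Delta)^K$, which is at most $\beta$ for some $K=O(\log(1/\beta))$. ∎

### A.5 Proof of Proposition 1

Put $B=\Delta q^{-\Delta}$. Every move has at most $B$ outcomes. If $z,z'$ differ only in $v$, the noise on all other variables has the same law from both. Hence
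$$|U(\ell,z)-U(\ell,z')|\le L\,Ng_v(z)\le L.\tag{5}$$
If $z$ and $x$ differ in at most $\Delta$ variables, then for all modes $\ell,\ell'$,
$$|U(\ell',z)-U(\ell,x)|\le\Delta L.\tag{6}$$
For $m=1$ this follows from (5), and for $m>1$ from $0\le U\le L$. In particular, $e\le1+2\Delta L$ everywhere.

*Discarding light writes.* Fix $s=(\ell,x)$. Define $\tilde Q(s,\alpha)$ like $Q(s,\alpha)$, but restore all light variables in the outcome to their values in $x$. This takes at most $\Delta$ single changes, and every intermediate valuation differs from $x$ in at most $\Delta$ variables. By (5) and (2),
$$|Q(s,\alpha)-\tilde Q(s,\alpha)|\le BL\,\xi(x).$$

*Comparing moves.* Suppose that $\alpha$ and $\alpha'$ are available in $s$ and that their moves in $s$ have the same type. After restoring light variables, their outcome distributions differ in at most $2B$ entries, each by at most $\theta$. Subtracting $U(\ell,x)$ from both expectations and applying (6) gives
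$$|\tilde Q(s,\alpha)-\tilde Q(s,\alpha')|\le\theta(1+2B\Delta L).$$

Call $x$ *missed* if, for some type, it satisfies a guard of that type but no retained guard of that type. If $x$ is not missed, then in every mode the best move can be replaced by a retained move of the same type. Therefore
$$\max_\ell e(\ell,x)\le2BL\,\xi(x)+\theta(1+2B\Delta L)+(1+2\Delta L)\,\mathbf 1[x\text{ is missed}].\tag{7}$$

*Parameters.* By Lemma 3, some $\tau=1/\mathrm{poly}(mL/\eta)$ makes the first term of (7) have expectation at most $\eta/3$ under every $\mu_t$. Choose $\theta=\eta/(3(1+2B\Delta L))$. The number of types is at most
$$\Theta=m^{\Delta+1}(|J|+1)^\Delta(1+1/\theta)^{\lceil B\rceil+1}.$$
Choose $\beta=\eta/(3\Theta(1+2\Delta L))$. For $t\ge1$, Lemma 4 and a union bound show that the last term of (7) also has expectation at most $\eta/3$. The command added for $s_0$ ensures $e(s_0)=0$.

We add $1+\Theta\cdot O(\log^{\Delta+1}(1/\beta))$ commands, which gives the size bound by Lemma 3. Linear programming computes $V$ exactly on at most $mq^{-\Delta|A|}$ states. The function $U$ and the expectations defining $J$ are sums over these states. The remaining work is a pass over the command tables and the calls to Lemma 4. ∎

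### A.6 Proofs of Theorems 1 and 2

*Size and time.* Put $P=mL/\eta$. By Proposition 1, there is a constant $a$ with
$$|A_{i+1}|\le|A_i|+(P\log(2|A_i|))^a.$$
Since $\log^a(2y)=O(\sqrt y)$, we get $\sqrt{|A_{i+1}|}\le\sqrt{|A_i|}+O(P^a)$. Hence $|A_R|=\mathrm{poly}(RmL/\varepsilon)$. The depth and time bounds follow from (1) and Proposition 1 once $R$ is chosen. Write $V_i=V_{A_i}$ and $V^*=V_{Act}$, let $e_i$ be the loss in round $i$, and let $\sigma^*$ be a memoryless policy attaining $V^*$ in every state.

*Theorem 1 for $\gamma<1$.* Fix a round $i$ and define $Q$ from $V_i$. For every memoryless deterministic policy $\sigma$, telescoping gives
$$V^\sigma(s_0)-V_i(s_0)=\sum_{t\ge0}\gamma^t\,\mathbb E^\sigma\bigl[Q(X_t,\sigma(X_t))-V_i(X_t)\bigr].\tag{8}$$
Let $\phi(s)=\max_{\alpha\in Act(s)}Q(s,\alpha)-V_i(s)$. Since $A_i\subseteq A_{i+1}$, we have $\phi\ge\phi-e_i\ge0$. Put
$$\bar\mu=(1-\gamma)\sum_{t\ge0}\gamma^t\mu_t,\qquad\mathrm{gap}_i=(1-\gamma)\bigl(V^*(s_0)-V_i(s_0)\bigr).$$
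Proposition 1 gives $\mathbb E_{\bar\mu}e_i\le\eta$.

Apply (8) to $\sigma^*$. The upper bound of Lemma 1 yields $\mathrm{gap}_i\le C\,\mathbb E_{\bar\mu}\phi$. Next, apply (8) to the policy that maximizes $Q$ within $A_{i+1}$. Its discounted reward is at most $V_{i+1}(s_0)$, so the lower bound of Lemma 1 yields
$$\mathrm{gap}_i-\mathrm{gap}_{i+1}\ge c\,\mathbb E_{\bar\mu}(\phi-e_i)\ge\frac cC\,\mathrm{gap}_i-c\eta.$$
As $\mathrm{gap}_0\le1$, we obtain $\mathrm{gap}_R\le(1-c/C)^R+C\eta$. This is at most $\varepsilon$ for some $R=O(\log(1/\varepsilon))$. Here $L$ is a constant, so $|A_R|=\mathrm{poly}(1/\varepsilon)$.

*Theorem 1 for $\gamma=1$.* Run the algorithm with discount $\gamma'=1-\varepsilon/(3Ln)$ and precision $\varepsilon/3$. By Lemma 2, each of $V^*$ and $V_R$ varies by at most $Ln$ over all states. For every available command, with successor $s^+$, the Bellman inequality gives
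$$r(s,\alpha)+\mathbb EV^*(s^+)-V^*(s)\le(1-\gamma')\max V^*.$$
By telescoping, no policy has average reward above $(1-\gamma')\max V^*$. Likewise, the Bellman equation of $M_{A_R}$ shows that the returned tree has average reward at least $(1-\gamma')\min V_R$. These bounds differ by at most $\varepsilon/3+2(1-\gamma')Ln=\varepsilon$.

*Theorem 2.* Let $P^*$ be the transition operator of $\sigma^*$. Since $V_{i+1}\ge V_i$, the Bellman equation of $M_{A_{i+1}}$ gives
$$V_{i+1}(s)\ge\max_{\alpha\in A_{i+1}\cap Act(s)}Q(s,\alpha)\ge Q(s,\sigma^*(s))-e_i(s).$$
Thus $V^*-V_{i+1}\le\gamma P^*(V^*-V_i)+e_i$. Unroll this inequality along the run $(S_t)$ of $\sigma^*$. Lemma 1 and Proposition 1 give
$$V^*(s_0)-V_R(s_0)\le\frac{\gamma^R}{1-\gamma}+\sum_{t<R}\gamma^t\,\mathbb E\,e_{R-1-t}(S_t)\le\frac{\gamma^R+C\eta}{1-\gamma}.$$
It suffices to take $R=\lceil\ln(2/\varepsilon)/(1-\gamma)\rceil$. ∎

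### A.7 Proofs of the Corollaries

*Corollary 1.* Make the goal modes absorbing. Give reward 1 to every command in these modes and reward 0 elsewhere. If $T$ is the time of reaching the goal, the normalized discounted value is $\mathbb E\gamma^T$. For $\gamma=1-\varepsilon/(2H)$, every policy satisfies
$$\Pr[T\le H]-\varepsilon/2\le\mathbb E\gamma^T\le\Pr[T<\infty].$$
Apply Theorem 2 with precision $\varepsilon/2$. ∎

*Corollary 2.* We use reward shaping [25]. Subtract from each $f_j$ its mean under the stationary distribution of $N$. This shifts all values by the same constant. By (3), we now have $|N^tf_j|\le\Delta(1-q)^t$. Thus $\Phi_j=\sum_{t\ge1}\gamma^tN^tf_j$ converges, also for $\gamma=1$, and $|\Phi_j|\le\Delta/q$. It depends on the same variables as $f_j$ and is computable from a linear system of constant size.

Write $f=\sum_jf_j$, $\Phi=\sum_j\Phi_j$ and $\Psi=f+\Phi$, so that $\Phi=\gamma N\Psi$. Define
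$$r'(x,\alpha)=r(x,\alpha)+\mathbb E\,\Phi(z)-\Phi(x),$$
where $z$ is the outcome of $\alpha$. With $x^+$ the next valuation,
$$r'(x,\alpha)=r(x,\alpha)+f(x)+\gamma\,\mathbb E\Psi(x^+)-\Psi(x).$$
By telescoping, the values under $r'$ and under $r+f$ differ by a constant that does not depend on the policy.

Only the at most $\Delta^2$ terms meeting $\mathrm{sc}(\alpha)$ contribute to $r'-r$. Hence $r'(\cdot,\alpha)$ depends on at most $\Delta+\Delta^3$ variables, and $|r'-r|\le2\Delta^3/q$. After enlarging the scopes and rescaling the rewards to $[0,1]$, Theorem 1 applies with $\Delta+\Delta^3$ in place of $\Delta$. ∎

### A.8 Proof of Theorem 3

*Construction.* Fix $h\ge1$. The variables are address bits $a_1,\dots,a_h\in\{0,1\}$, a bit $u\in\{0,1\}$, a guess $y\in\{-1,1\}$, and data bits $d(w)\in\{-1,1\}$ for $w\in\{0,1\}^h$. The noise flips each variable with probability $1/4$. The initial state is arbitrary. Let $\pi(a,w)$ be the probability that the noise turns address $a$ into $w$. Define
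$$f(a)=\max_j4^{-j}a_j,\qquad G(a)=\sum_w\pi(a,w)f(w),\qquad\delta=256^{-h}/8.$$

For all $j\le h$, $w\in\{0,1\}^h$ and $b\in\{-1,1\}$, there is a command $(j,w,b)$ with scope $\{a_j,u,y,d(w)\}$. It is always available. It sets $y$ to $b$, and it sets $u$ to 1 with probability $G(w)$ and to 0 otherwise. Its *payoff* is
$$2+4^{-j}a_ju-G(w)^2/4+\delta\,y\,d(w).$$
The payoff of $\mathsf{idle}$ is 0. Rewards are payoffs divided by 3, so they lie in $[0,1]$.

*Separation of addresses.* Let $a\ne w$ first differ in position $j$. With the same probability for both, at least $4^{-(j-1)}$, the first $j-1$ bits are all 0 after the noise. Outside this event, $f$ has the same conditional law for both addresses. On this event, its conditional mean is at least $\frac34\,4^{-j}$ for one address and at most $\frac12\,4^{-j}$ for the other. Thus $|G(a)-G(w)|\ge16^{-h}$, and
$$(G(a)-G(w))^2/4\ge2\delta.\tag{9}$$

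*The value of a policy.* From now on, subscripts denote time. Given the command at time $t$, let $p_t$ be the probability that $u=1$ in its outcome, and let $b_t$ be the value of $y$ in its outcome. For $\mathsf{idle}$, these are $u_t$ and $y_t$. The payoff at time $t$ is at most
$$2+u_tf(a_t)-p_t^2/4+\delta\,y_t\,d_t(a_t)+(p_t-G(a_t))^2/4.\tag{10}$$
This is immediate for commands with $w=a_t$, and it follows from (9) for commands with $w\ne a_t$. For $\mathsf{idle}$, it holds because (10) is positive. Equality holds if $w=a_t$ and $j$ attains the maximum in $f(a_t)$.

Put $F_t=\sum_w\pi(a_t,w)\,d_t(w)$. Independence of the noise gives
$$\mathbb E[u_{t+1}f(a_{t+1})]=\mathbb E\bigl[(\tfrac14+\tfrac{p_t}2)G(a_t)\bigr],\qquad\mathbb E[y_{t+1}d_{t+1}(a_{t+1})]=\tfrac14\,\mathbb E[b_tF_t].$$
The two quadratic terms in (10) sum to $G(a_t)^2/4-p_tG(a_t)/2$. When we average over time, the terms containing $p_t$ therefore cancel. No command changes the address or the data, so their joint law converges to the uniform distribution. The average payoff is thus at most
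$$\Gamma+\frac\delta4\limsup_t\mathbb E[b_tF_t],\qquad\Gamma=2+\tfrac14\,\mathbb E_a[G(a)+G(a)^2],\tag{11}$$
where $a$ is uniform.

*An unrestricted policy.* Choose $w=a_t$, the best $j$, and $b$ with $bF_t=|F_t|$. This policy attains (11). For a fixed address and uniform data, $F$ is a weighted sum of independent signs. It satisfies $\mathbb EF^2=\sum_w\pi(a,w)^2=(5/8)^h$ and $\mathbb EF^4\le3(\mathbb EF^2)^2$. Hölder's inequality gives
$$\lim_t\mathbb E|F_t|\ge(5/8)^{h/2}/\sqrt3.\tag{12}$$

*A tree with $\Lambda$ leaves.* The tree *reads* a variable if its path contains a test that separates the variable's two values. Let $D_t$ be the number of variables read at time $t$. For $t\ge1$, given the previous outcome, the variables are independent and each has entropy greater than $4/5$. The leaf has entropy at most $\log\Lambda$. The chain rule gives $\mathbb ED_t\le\frac54\log\Lambda$.

Let $\mathcal F_t$ record the initial state and, up to time $t$, the values of $a,u,y$, the commands, and the data values read. Then $b_t$ is determined by $\mathcal F_t$. Which bits are read and which commands are chosen depends only on earlier observations and independent randomness. Hence
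$$\mathbb E[d_t(w)\mid\mathcal F_t]=2^{-(t-i)}d_i(w),$$
where $i$ is the last time at which $d(w)$ was read, or $i=0$ if it was never read. Since $\pi(a,w)\le(3/4)^h$,
$$\mathbb E[b_tF_t]\le2^{-t}+(3/4)^h\sum_{i=1}^t2^{-(t-i)}\,\mathbb ED_i\le2^{-t}+\tfrac52(3/4)^h\log\Lambda.$$

Suppose $\log\Lambda\le\frac1{10}(10/9)^{h/2}$. Then $\limsup_t\mathbb E[b_tF_t]\le\frac14(5/8)^{h/2}$. By (11) and (12), the tree loses average reward at least
$$\frac\delta{12}\Bigl(\frac1{\sqrt3}-\frac14\Bigr)(5/8)^{h/2}>2^{-9h-9}.$$
Choose the largest $h$ with $2^{-9h-9}\ge\varepsilon$. Every $\varepsilon$-optimal tree then satisfies
$$\log\Lambda>\tfrac1{10}(10/9)^{h/2}=\Omega\bigl(\varepsilon^{-\log(10/9)/18}\bigr).$$
Since $\log(10/9)/18>1/120$, the theorem follows for sufficiently small $\varepsilon$. ∎
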